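\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cI}{\mathcal I}

\title{The Sharp Dependence on the H\"older Order\\ in Repeated Bilateral Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bachoc, Cesari and Colomboni \cite{BCC} recently studied repeated bilateral trade in which a trade is scored by the H\"older mean of order $\lambda\in(0,1]$ of the two gains. For independent valuations with densities at most $L$, they obtained regret $\widetilde\Theta(T^{2/3})$, with an upper bound polynomial in $L$ and $1/\lambda$. Without a density bound, they showed that the regret is linear. Here we determine the dependence on $\lambda$ in both settings, up to universal constants. With bounded densities, we prove the upper bound
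\[
O\Bigl(\bigl(1+2^{-1/\lambda}(\log L)^{1/3}\bigr)\,T^{2/3}\Bigr),
\]
and a matching lower bound once $T/\log L$ exceeds an explicit function of $\lambda$. For arbitrary independent valuations, we prove that the minimax regret is
\[
\Theta\bigl(T^{2/3}+4^{-1/\lambda}\,T\bigr).
\]
The realized reward has jumps of order $2^{-1/\lambda}$, so the unavoidable loss per round is the \emph{square} of the jump size. The upper bound on this loss comes from a random price perturbation, built by Wiener--Hopf factorization, for which the H\"older mean is harmonic. The algorithm runs noisy binary searches that share multiscale estimates of the singular part of the reward.
\end{abstract}

\section{Introduction}

In repeated bilateral trade, a learner offers a price $P_t\in[0,1]$ at each round $t$ to a new seller and a new buyer, whose valuations $S_t,B_t\in[0,1]$ are hidden. It sees only the answers $Y_t=\I\{S_t\le P_t\}$ and $Z_t=\I\{P_t\le B_t\}$. When both accept, it earns $M_\lambda(P_t-S_t,B_t-P_t)$, where
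\[
M_\lambda(x,y)=\Bigl(\frac{x^\lambda+y^\lambda}{2}\Bigr)^{1/\lambda}.
\]
The order $\lambda=1$ rewards efficiency alone, and the limit $M_0(x,y)=\sqrt{xy}$ is the Nash fairness score.

For $\lambda\le0$, independence of the two valuations suffices for regret $\widetilde O(T^{2/3})$ \cite{BCK}. For $\lambda\in(0,1]$, the reward jumps when the price crosses a valuation, because $M_\lambda(0,1)=2^{-1/\lambda}>0$. In this range, \cite{BCC} recovered the rate $T^{2/3}$ under bounded densities and proved that it fails for general distributions. Their upper bound diverges as $\lambda\downarrow0$, even though the jumps vanish in this limit. We ask what the jumps actually cost.

\subsection{Contributions}

Let $R^\star_\lambda(T,L)$ be the minimax regret for independent valuations with densities at most $L$, where $L=\infty$ allows arbitrary marginals. The upper bounds of \cite{BCC} have order
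\[
L^{8/3}\lambda^{-16/3}\,T^{2/3}(\log T)^{1/3}\quad(0<\lambda<\tfrac12),
\qquad
L\,T^{2/3}\log T\quad(\tfrac12\le\lambda<1),
\]
and the lower bound has order $T^{2/3}$. In Section~\ref{sec:bounded} we prove that
\begin{equation}\label{eq:main1}
R^\star_\lambda(T,L)\asymp\bigl(1+2^{-1/\lambda}(\log L)^{1/3}\bigr)\,T^{2/3},
\end{equation}
where $\asymp$ hides only universal constants. The upper bound holds for all $\lambda\in(0,1]$, $L\ge1$ and $T\ge1$. The lower bound holds for $L\ge20$ and $T\ge(2^{18}/\lambda)^{3/\lambda}\log L$.

For $L=\infty$, the result of \cite{BCC} is a lower bound $\gamma_\lambda T$, whose explicit constant satisfies $\gamma_\lambda\le(\lambda/2)^{1/\lambda}$ for $\lambda<1$. In Section~\ref{sec:general} we prove that, for all $\lambda\in(0,1]$ and $T\ge32$,
\begin{equation}\label{eq:main2}
R^\star_\lambda(T,\infty)\asymp T^{2/3}+4^{-1/\lambda}\,T .
\end{equation}
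This gives the shape of the phase transition at $\lambda=0$. If $\lambda=a/\log_2T$, the minimax regret is $\Theta(T^{\max\{2/3,\,1-2/a\}})$. In particular, the rate $T^{2/3}$ needs no density assumption when $\lambda\le6/\log_2T$.

\subsection{Techniques and challenges}

Write $b=2^{-1/\lambda}$. Ignoring the jumps loses order $b$ per round, and the main difficulty in \eqref{eq:main2} is to reduce this to $b^2$. Moving the price may lose a trader whose gain is zero. Moving it the other way raises the score of that trade steeply. We construct a symmetric perturbation $U$ for which these effects cancel exactly when the other gain is held at one. The remaining loss is an interaction between the two gains, which we show is $O(b^2)$. As a result, a grid depending only on $\lambda$ always contains an $O(b^2)$-optimal price. The lower bound uses a dual cancellation. We make the distribution function of a trader's gain proportional to the expected score of that gain. This creates an isolated maximum whose height is proportional to the probability that both gains are zero.

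The algorithm must find a good point of a very fine grid. We bound the variation of the expected reward by that of an increasing function $\Lambda$, and run noisy binary searches for the quantiles of $\Lambda$. A price with a large gap is far from the optimum in terms of $\Lambda$, so a rough and cheap estimate places it on the correct side. The singular part of the reward cannot be estimated at the current price alone. We estimate it from shared tables of samples, arranged so that a whole search needs about as many table samples as a single price. At accuracy $\eps$, only $O(b/\eps)$ searches are prolonged by the jumps, and each of their steps costs $O(b^2/\eps)$. This explains the factor $b$ in \eqref{eq:main1}.

For the lower bound in \eqref{eq:main1}, we build a reward that is exactly constant on an interval whose length and mass are bounded below independently of $\lambda$. On this plateau we hide one narrow peak among many decoys.

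\subsection{Model and objectives}

The pairs $(S_t,B_t)$ are independent copies of $(S,B)\sim\nu=\nu_S\otimes\nu_B$. Let $\mathcal D_L$ be the set of product laws on $[0,1]^2$ whose marginals have densities at most $L$, and let $\mathcal D_\infty$ be the set of all product laws. For $p\in\mathbb R$, put $F_S(p)=\Prob(S\le p)$ and $F_B^\circ(p)=\Prob(B\ge p)$.

Fix $\lambda\in(0,1]$ and write $M=M_\lambda$. Let $g(x,y)=M(x,y)$ if $x,y\ge0$, and $g(x,y)=0$ otherwise. We use throughout
\[
b=2^{-1/\lambda},\qquad \omega(x)=g(x,1),\qquad G(p)=\E\,g(p-S,B-p).
\]
With $G^\star=\sup G$ and $\gap(p)=G^\star-G(p)$, the regret of a strategy $\alpha$ and the minimax regret are
\[
R^\nu_\lambda(\alpha,T)=\E\sum_{t=1}^T\gap(P_t),
\qquad
R^\star_\lambda(T,L)=\inf_\alpha\sup_{\nu\in\mathcal D_L}R^\nu_\lambda(\alpha,T).
\]
As in \cite{BCC}, strategies may be randomized and may depend on $\lambda,L,T$. The letters $C,c$ denote positive universal constants that may change between occurrences. Numbered constants are universal and fixed.

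The mean $M$ is symmetric, concave and homogeneous of degree one. It is nondecreasing in $x$, $y$ and $\lambda$, and lies between $\sqrt{xy}$ and $(x+y)/2$. For $x,y>0$, its partial derivatives satisfy
\begin{equation}\label{eq:euler}
xM_x=\vartheta M,\qquad yM_y=(1-\vartheta)M,\qquad M_{xy}\ge0,
\qquad\text{where }\vartheta=\frac{x^\lambda}{x^\lambda+y^\lambda}.
\end{equation}

\subsection{Related work}

The closest work is \cite{BCC}. From it we take the model, the kernel identity behind Lemma~\ref{lem:rep}, the $\Omega(T^{2/3})$ lower bound, and the idea of exploring more densely near promising prices. Fair objectives were introduced in \cite{BCCC} for $\lambda=-\infty$ and extended to $\lambda\le0$ in \cite{BCK}.

For pure efficiency, \cite{MOR} proved regret $O(T^{2/3})$ using a uniform grid, with polynomial dependence on the density bound. That paper introduced the needle-in-a-haystack argument, and its scouting bandit reduction is the last step of each of our epochs. With two prices and global budget balance, the rate for independent valuations is $\widetilde\Theta(T^{2/3})$ \cite{CJLZ}. For profit maximization, \cite{BDFL} shares estimates along a tree and controls their cost by an auxiliary measure, in a spirit similar to our use of $\Lambda$.

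Several of our tools come from other areas. Binary search with backtracking is due to \cite{FRPU}. Noisy search over monotone coins was studied in \cite{KK}, and \cite{MN} estimates a distribution function by searching for its quantiles. The perturbation $U$ is the step of a random walk with prescribed ladder heights. Such a walk exists when the ladder heights have a nonincreasing density, a principle due to Vigon \cite{Vigon}. We verify directly the case that we need.

\section{Main regret results under bounded densities}\label{sec:bounded}

\subsection{Representation lemma}

For $r\in(0,1]$, define the window averages
\[
A^S_r(p)=\frac1r\int_{p-r}^pF_S(v)\dd v,
\qquad
A^B_r(p)=\frac1r\int_p^{p+r}F_B^\circ(v)\dd v .
\]
The next lemma rewrites the singular integral of \cite{BCC} as a positive mixture of products of these averages.

\begin{lemma}[Representation lemma; proved in Appendix~\ref{app:rep}]\label{lem:rep}
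There is a symmetric nonnegative measure $\kappa$ on $(0,1]^2$, of mass $1-2b$ and depending only on $\lambda$, with the following properties. Its marginal $\kappa_1$ satisfies, for $x\in[0,1]$ and integers $j\ge0$,
\begin{gather}
bx+\int\min\{1,x/r\}\,\kappa_1(\mathrm dr)=\omega(x)-b\le x^\lambda,\label{eq:marg}\\
\kappa_1\bigl((0,2^{-j}]\bigr)\le\omega(2^{-j})-b\le(3/4)^{\sqrt j}.\label{eq:tail}
\end{gather}
For every $\nu\in\mathcal D_\infty$, on $[0,1]$,
\begin{equation}\label{eq:G}
G=b\bigl(F_B^\circ A^S_1+F_SA^B_1\bigr)+\cI,
\qquad
\cI=\int A^S_rA^B_{r'}\,\kappa(\mathrm dr,\mathrm dr').
\end{equation}
Moreover, the function
\begin{equation}\label{eq:Lambda}
\Lambda(p)=p+b\bigl(F_S(p)-F_B^\circ(p)\bigr)+\int\bigl(A^S_r(p)-A^B_r(p)\bigr)\,\kappa_1(\mathrm dr)
\end{equation}
is increasing, and
\begin{equation}\label{eq:control}
|G(q)-G(p)|\le\Lambda(q)-\Lambda(p)\le3\qquad(0\le p\le q\le1).
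\end{equation}
\end{lemma}

\subsection{Upper bound for $0<\lambda\le1$}\label{sec:upper}

\subsubsection{Preliminaries}

A dyadic interval of depth $j$ is an interval $[i2^{-j},(i+1)2^{-j}]\subseteq[0,1]$ with $i$ an integer. For a nondecreasing function $f$ and $J=[a,a']$, we write $f(J)=f(a')-f(a)$.

The algorithm takes two integers, a search depth $n\ge1$ and a last epoch $\bar k\ge0$. We set
\[
D=1+b^3n .
\]
Epoch $k$ aims at accuracy $\eps=2^{-k}$ and uses the widths $w_\ell=2^\ell\eps$ for the levels $\ell=0,\dots,k$. A \emph{measurement} of a price $x$ at level $\ell$ returns estimates $\widehat G(x)$ and $\widehat\Lambda(x)$ with errors of order $w_\ell$. It is defined in Section~\ref{sec:est}. The constants $C_0,C_1$ below are fixed in Appendix~\ref{app:upper}.

\subsubsection{The algorithm}

Each epoch has a reference value $\theta$ and a set $\mathcal C$ of candidates, and uses two routines.

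\paragraph{Probe$(x)$.}
Measure $x$ at levels $\ell=k,k-1,\dots,0$, halting as soon as $\widehat G(x)<\theta-7w_\ell$. If level $0$ was measured, add $x$ to $\mathcal C$. Return $\Lambda^\pm(x)=\widehat\Lambda(x)\pm2w_\ell$, computed from the last measurement.

\paragraph{Search$(I,\tau)$.}
Start from the dyadic interval $J=I$. At each step $t=1,\dots,2n$, write $J=[a,a']$ with midpoint $z$, and probe $a,z,a'$ anew.
\begin{itemize}
\item If $\Lambda^+(a)<\tau<\Lambda^-(a')$, the step \emph{passes}. Replace $J$ by $[z,a']$ if $\Lambda^+(z)<\tau$, and by $[a,z]$ otherwise.
\item Otherwise the step \emph{fails}. Stop if at least $t/3$ of the first $t$ steps have failed. If not, replace $J$ by its parent.
\end{itemize}
If the search has not stopped after $t\ge1$ steps, fewer than $t/3$ of them have failed. The depth $h_t$ of $J$ relative to $I$ then satisfies
\begin{equation}\label{eq:depth}
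h_t=t-2\cdot\#\{\text{failed steps}\}>t/3 ,
\end{equation}
so the search never leaves $I$.

\paragraph{Algorithm 1.}
Set $x_0=1/2$. For $k=0,\dots,\bar k$, run the following epoch with new tables.
\begin{enumerate}
\item Measure the incumbent $x_k$ at level $0$. Set $\theta=\widehat G(x_k)$ and $\mathcal C=\{x_k\}$.
\item Probe $0,\eps,2\eps,\dots,1$.
\item Run Search$(I,\tau)$ for each dyadic $I=[a,a']$ of length $\eps$ and each $\tau\in\eps\mathbb Z$ such that $\Lambda^+(a)<\tau<\Lambda^-(a')$ in line 2. Charge a \emph{fee} $t^{-2/3}+b^2$ for step $t$ of each search. Abandon this line if the next step would bring the total fee of the epoch above $C_1D/\eps$.
\item Select $x_{k+1}\in\mathcal C$ as described in Section~\ref{sec:est}.
\end{enumerate}
Afterwards, post $x_{\bar k+1}$ in every round. The run is cut off at round $T$.

\subsubsection{The estimation procedure}\label{sec:est}

\paragraph{Tables.}
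Each level $\ell$ has a table. For every dyadic interval $J$ of every depth $j$, the table has room for
\[
N_{\ell,j}=\bigl\lfloor C_0(\ell+1)\,w_\ell^{-2}(j+1)^{-3}\bigr\rfloor
\]
records $(V,Y,Z)$. A record consists of a uniform price $V\in J$ and its feedback. \emph{Filling} $J$ means posting these prices and storing the records. For $r\in(2^{-j-1},2^{-j}]$, define
\[
\widehat A^S_r(p)=\frac{2^{-j}}{rN_{\ell,j}}\sum Y\,\I\{p-r<V\le p\},
\qquad
\widehat A^B_r(p)=\frac{2^{-j}}{rN_{\ell,j}}\sum Z\,\I\{p<V\le p+r\},
\]
where the sums run over the records of depth $j$. Both estimates are then capped at $1$, and they are set to $0$ if $N_{\ell,j}=0$.

\paragraph{Measurements.}
To measure $x$ at level $\ell$, first fill, at each depth $j$, the intervals that meet $(x-2^{-j},x+2^{-j})$ and are still empty in table $\ell$. There are at most three per depth. Then post $x$ for
\[
m_\ell=\bigl\lfloor C_0(\ell+1)\,b^2w_\ell^{-2}\bigr\rfloor
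\]
rounds. Let $\bar Y,\bar Z$ be the averages of the feedback, or $0$ if $m_\ell=0$. Obtain $\widehat\cI(x)$, $\widehat G(x)$ and $\widehat\Lambda(x)$ by substituting $\bar Y,\bar Z,\widehat A^S_r,\widehat A^B_r$ for $F_S,F^\circ_B,A^S_r,A^B_r$ in \eqref{eq:G} and \eqref{eq:Lambda}.

\paragraph{Selection.}
All candidates have been measured at level $0$, and we use the estimates of table $0$. If $b\le\eps$, let $x_{k+1}$ maximize $\widehat\cI$ over $\mathcal C$. Otherwise, keep the candidates with $\widehat\cI(x)\ge\max_{\mathcal C}\widehat\cI-2b$, and let $K$ be their number. Treat them as bandit arms with rewards
\begin{equation}\label{eq:surrogate}
b\bigl(Z_t\widehat A^S_1(x)+Y_t\widehat A^B_1(x)\bigr)+\widehat\cI(x).
\end{equation}
These rewards lie in a known interval of length $4b$. Rescale them to $[0,1]$ and run MOSS \cite{AB} for $K\lceil b^2/\eps^2\rceil$ rounds. Let $x_{k+1}$ be the price posted in a uniformly chosen one of these rounds. We use only that MOSS has expected regret at most $49\sqrt{KT'}$ over $T'$ rounds, for $K$ stochastic arms with rewards in $[0,1]$.

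\subsubsection{Regret upper bound}

The guarantee of Algorithm 1 requires only that a fine grid contains a good price.

\begin{proposition}[Proved in Appendix~\ref{app:upper}]\label{prop:alg}
Let $\nu\in\mathcal D_\infty$. Suppose that, for each $k\le\bar k$, some multiple of $2^{-k-n}$ in $[0,1]$ has gap at most $2^{-k}$. Then Algorithm 1 has regret at most
\[
C\bigl[(1+b^3n)\,4^{\bar k}+2^{-\bar k}\,T\bigr].
\]
\end{proposition}

\begin{theorem}[Regret upper bound; proved in Appendix~\ref{app:upper}]\label{thm:upper}
For all $\lambda\in(0,1]$, $1\le L<\infty$ and $T\ge1$,
\[
R^\star_\lambda(T,L)\le C\bigl(1+2^{-1/\lambda}(\log L)^{1/3}\bigr)\,T^{2/3}.
\]
\end{theorem}

\subsection{Lower bound under bounded densities}

\begin{theorem}[Regret lower bound; proved in Appendix~\ref{app:lower}]\label{thm:lower}
Let $\rho_\lambda=(2^{-18}\lambda)^{1/\lambda}$. For all $\lambda\in(0,1]$, $20\le L<\infty$ and $T\ge32$,
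\[
R^\star_\lambda(T,L)\ge c\Bigl[T^{2/3}+2^{-1/\lambda}\min\bigl\{\rho_\lambda T,\ T^{2/3}(\log L)^{1/3}\bigr\}\Bigr].
\]
\end{theorem}

The two theorems give \eqref{eq:main1} when $T\ge\rho_\lambda^{-3}\log L$. For the first term of Theorem~\ref{thm:lower} we use the following result of \cite[Section~2.4]{BCC}:
\begin{equation}\label{eq:BCC}
R^\star_\lambda(T,L)\ge T^{2/3}/12800\qquad\text{for all }\lambda\in(0,1],\ L\ge20,\ T\ge32 .
\end{equation}

\section{Minimax regret without bounded density}\label{sec:general}

\begin{theorem}[Arbitrary marginals; proved in Appendix~\ref{app:general}]\label{thm:general}
For all $\lambda\in(0,1]$ and $T\ge32$,
\[
c\bigl(T^{2/3}+4^{-1/\lambda}T\bigr)\le R^\star_\lambda(T,\infty)\le C\bigl(T^{2/3}+4^{-1/\lambda}T\bigr).
\]
\end{theorem}

The theorem rests on two lemmas, also proved in Appendix~\ref{app:general}. The first shows that no price beats a fixed grid by more than $O(b^2)$. The second provides an isolated maximum of that height.

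\begin{lemma}[A distribution-free grid]\label{lem:grid}
For every $\nu\in\mathcal D_\infty$, some multiple of $2^{-\lceil3/\lambda^2\rceil}$ in $[0,1]$ has gap at most $C_2b^2$.
\end{lemma}

\begin{lemma}[A needle of optimal height]\label{lem:needle}
There are i.i.d.\ random variables $X_1,X_2\in[0,1]$ such that $\Gamma(u)=\E\,g(X_1+u,X_2-u)$ satisfies $\Gamma(u)\le\Gamma(0)-b^2/40$ for every $u\ne0$.
\end{lemma}

\section{Conclusions}

The jump size $2^{-1/\lambda}$ enters the regret with two different powers. Its first power multiplies the cost $T^{2/3}(\log L)^{1/3}$ of locating a narrow peak. Its square is the loss per round when peaks can be arbitrarily narrow. Both powers are optimal.

One range remains open. For finite $L$ and $T<\rho_\lambda^{-3}\log L$, our bounds match in general only up to a factor depending on $\lambda$. They therefore do not describe the exact crossover from \eqref{eq:main2} to \eqref{eq:main1}.

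\section*{AI Disclosure}
This manuscript, including its proofs, was produced by an AI system.

\appendix

\section{Proof of Lemma~\ref{lem:rep}}\label{app:rep}

The representation lemma of \cite[Section~2.1]{BCC} states that, for $x,y\ge0$,
\[
M(x,y)=b(x+y)+\int_0^x\!\!\int_0^yH,
\qquad
H(x,y)=\frac{1-\lambda}{4}M(x,y)^{1-2\lambda}(xy)^{\lambda-1}.
\]
If $\lambda=1$, take $\kappa=0$. Otherwise put $a=(1-\lambda)(1-\vartheta)+\lambda\vartheta$. Differentiating $\log H$ with \eqref{eq:euler} gives
\[
xH_x=-aH,\qquad yH_y=-(1-a)H,\qquad
xyH_{xy}=\bigl[a(1-a)-\lambda(1-2\lambda)\vartheta(1-\vartheta)\bigr]H .
\]
Since $a$ lies between $\vartheta$ and $1-\vartheta$, we have $a(1-a)\ge\vartheta(1-\vartheta)$. Thus $H_x,H_y\le0\le H_{xy}$. The identity
\[
H(x,y)=H(1,1)-\int_x^1H_x(r,1)\dd r-\int_y^1H_y(1,r')\dd r'+\int_x^1\!\!\int_y^1H_{xy}
\]
shows that $H(x,y)=\sigma([x,1]\times[y,1])$ for a symmetric nonnegative measure $\sigma$ on $(0,1]^2$. Set $\kappa(\mathrm dr,\mathrm dr')=rr'\sigma(\mathrm dr,\mathrm dr')$. By Tonelli's theorem, for $x,y\in[0,1]$,
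\begin{equation}\label{eq:ramp}
M(x,y)=b(x+y)+\int\min\{1,x/r\}\min\{1,y/r'\}\,\kappa(\mathrm dr,\mathrm dr').
\end{equation}

Taking $x=y=1$ gives the mass of $\kappa$. Taking $y=1$ gives the equality in \eqref{eq:marg}, and hence the first inequality in \eqref{eq:tail}. The map $z\mapsto((1+z)/2)^{1/\lambda}$ is convex, with values $b$ at $0$ and $1$ at $1$. Therefore $\omega(x)\le b+x^\lambda$.

The second inequality in \eqref{eq:tail} is clear for $j=0$, so let $j\ge1$. If $\lambda\ge j^{-1/2}$, then $\omega(2^{-j})-b\le2^{-\sqrt j}$. If $\lambda<j^{-1/2}$, monotonicity in the order gives
\[
\omega(2^{-j})\le\bigl((1+2^{-\sqrt j})/2\bigr)^{\sqrt j}\le(3/4)^{\sqrt j}.
\]

We have $A^S_r(p)=\E\min\{1,(p-S)_+/r\}$ and $A^B_r(p)=\E\min\{1,(B-p)_+/r\}$. So \eqref{eq:ramp} and independence give \eqref{eq:G}. Each factor in \eqref{eq:G} is monotone with values in $[0,1]$, and a product of two such factors changes by at most the sum of their changes. Since $A^S_1,A^B_1$ are $1$-Lipschitz and $2b\le1$, this proves the first inequality in \eqref{eq:control}. Finally, $\Lambda([0,1])\le1+2b+2(1-2b)\le3$. \qed

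\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

We first control the measurements. We then show that each epoch finds a good candidate with constant probability, and finally bound the regret of an epoch.

Fix an epoch $k$ and put $\eta=10^{-10}$. Gaps are nonnegative, so we may ignore the cutoff at round $T$. Each round uses fresh valuations. We may therefore draw all table records at the start of the epoch and reveal them when their interval is filled. The table estimates are then defined at every price.

\subsection{Accuracy of the measurements}

Let $e_{\ell,j}$ be the supremum of $|\widehat A^S_r(p)-A^S_r(p)|$ and $|\widehat A^B_r(p)-A^B_r(p)|$ in table $\ell$, over $p\in[0,1]$ and $r\in(2^{-j-1},2^{-j}]$. Define the error of table $\ell$ and the noise of a measurement of $x$ by
\[
e_\ell=2\sum_{j\ge0}(3/4)^{\sqrt j}e_{\ell,j},
\qquad
\xi=b\,|\bar Y-F_S(x)|+b\,|\bar Z-F_B^\circ(x)| .
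\]
By \eqref{eq:tail} and $b+\kappa_1((\frac12,1])\le1$, every measurement at level $\ell$ satisfies
\begin{equation}\label{eq:err}
|\widehat G(x)-G(x)|\le e_\ell+\xi,
\qquad
|\widehat\Lambda(x)-\Lambda(x)|\le e_\ell+\xi .
\end{equation}

\begin{lemma}[Concentration]\label{lem:conc}
Let $C_0$ be large enough. Let $X$ be $e_\ell$, or the noise of a measurement at level $\ell$. Then, for $u\ge1$,
\[
\Prob(X>uw_\ell/2)\le\eta4^{-\ell}u^{-3},
\qquad
\E(X-uw_\ell/2)_+\le\eta4^{-\ell}u^{-2}w_\ell,
\qquad
\E X\le w_\ell .
\]
For the noise, this holds conditionally on the tables and on all earlier rounds.
\end{lemma}

\begin{proof}
The last two bounds follow from the first by integration.

Consider the noise. If $m_\ell=0$, then $\xi\le2b\le2w_\ell/\sqrt{C_0}\le w_\ell/2$. Otherwise $m_\ell\ge C_0(\ell+1)b^2/(2w_\ell^2)$. Hoeffding's inequality then bounds the probability by $4\exp(-C_0(\ell+1)u^2/16)$, which suffices.

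Consider the table, and a depth $j$ with $N=N_{\ell,j}\ge1$. For a record of an interval $J$, form the variable equal to $V$ if $Y=1$ and to $3$ otherwise. On $[0,1]$, its distribution function is $p\mapsto2^j\int_{J\cap[0,p]}F_S$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, its empirical distribution function is uniformly within $\delta$ of the true one, except with probability $2e^{-2N\delta^2}$. The same holds with $Z$ in place of $Y$.

A window of length $r$ overlaps at most two intervals, each contributing error at most $2\delta$, and $2^{-j}/r\le2$. A union bound over the $2^j$ intervals gives
\[
\Prob(e_{\ell,j}>z)\le2^{j+2}\exp(-Nz^2/32).
\]
Put $A=\sum_j(3/4)^{\sqrt j}(j+1)^2<\infty$ and $z_j=uw_\ell(j+1)^2/(4A)$. If $e_{\ell,j}\le z_j$ for all $j$, then $e_\ell\le uw_\ell/2$. Depths with $N_{\ell,j}=0$ have $z_j\ge\sqrt{C_0}/(4A)\ge1\ge e_{\ell,j}$. Summing over the other depths,
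\[
\Prob(e_\ell>uw_\ell/2)\le\sum_{j\ge0}2^{j+2}\exp\Bigl(-\frac{C_0(\ell+1)(j+1)u^2}{1024A^2}\Bigr).
\]
This is at most $\eta4^{-\ell}u^{-3}$ for large $C_0$.
\end{proof}

Let $\mathcal E$ be the event that $e_\ell\le w_\ell/2$ for all $\ell$. Then $\Prob(\mathcal E^c)\le2\eta$. Call a measurement at level $\ell$ \emph{noisy} if $\xi>w_\ell/2$. A probe or a step is noisy if it contains a noisy measurement, and \emph{clean} otherwise. Given the tables and the past, a probe is noisy with probability at most $2\eta$, and a step with probability at most $6\eta$. On $\mathcal E$, a clean probe ending at level $\ell$ satisfies
\begin{equation}\label{eq:clean}
w_\ell\le\Lambda^+(x)-\Lambda(x)\le3w_\ell,
\qquad
w_\ell\le\Lambda(x)-\Lambda^-(x)\le3w_\ell .
\end{equation}

\subsection{The total fee of the searches}

Say that $J=[a,a']$ \emph{brackets} $\tau$ if $\Lambda(a)+\eps<\tau<\Lambda(a')-\eps$. Let $B_h$ be the number of pairs $(J,\tau)$ such that $J$ is dyadic of length $2^{-h}\eps$, $\tau\in\eps\mathbb Z$, and $J$ brackets $\tau$.

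\begin{lemma}[Number of brackets]\label{lem:brackets}
There are numbers $\psi_h\ge0$ with $\sum_{h\ge0}\psi_h\le C$ and $B_h\le(2\psi_h+4b)/\eps$.
\end{lemma}

\begin{proof}
Write $\Lambda=\Psi+b\Phi$ with $\Phi=F_S-F^\circ_B$. Let $\psi_h$ be the sum of $\Psi(J)$ over the dyadic $J$ of length $2^{-h}\eps$ with $\Psi(J)>\eps$. An interval brackets at most $\Lambda(J)/\eps$ values, and none unless $\Lambda(J)>2\eps$. When $\Lambda(J)>2\eps$, either $\Psi(J)\ge\Lambda(J)/2>\eps$ or $b\Phi(J)\ge\Lambda(J)/2$. Since $\Phi([0,1])\le2$, the bound on $B_h$ follows.

The function $\Psi$ is absolutely continuous. Its derivative is $\Psi'=1+\int\varphi_r\,\kappa_1(\mathrm dr)$, where $\varphi_r=(A^S_r-A^B_r)'$ satisfies $0\le\varphi_r\le2/r$ and $\int_0^1\varphi_r\le2$. If $\Psi(J)>\eps=2^h|J|$, then $\Psi(J)\le2\int_J\Psi'\,\I\{\Psi'>2^{h-1}\}$. Summing over $J$ and $h$ gives
\[
\sum_h\psi_h\le2\int_0^1\Psi'\log_2(4\Psi').
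\]
Now $\Psi'$ is an average of the functions $1+\varphi_r$, with weight $\kappa_1$, and of the constant $1$, with weight $2b$. Since $z\log_2(4z)$ is convex, Jensen's inequality bounds the last integral by $2+3\int\log_2(12/r)\,\kappa_1(\mathrm dr)$. By \eqref{eq:tail}, this is at most $2+3\sum_j(j+5)(3/4)^{\sqrt j}\le C$.
\end{proof}

\begin{lemma}[Expected fee]\label{lem:fee}
Condition on the earlier epochs and on tables for which $\mathcal E$ holds. If line 3 is run without abandonment, its expected total fee is at most $CD/\eps$.
\end{lemma}

\begin{proof}
We first count the searches. For a probe of $x$, both $(\Lambda^-(x)-\Lambda(x))_+$ and $(\Lambda(x)-\Lambda^+(x))_+$ are at most the sum of $(\xi-w_\ell/2)_+$ over its measurements. By Lemma~\ref{lem:conc}, this sum has expectation at most $2\eta\eps$. An interval $[a,a']$ starts at most $1+(\Lambda^-(a')-\Lambda^+(a))_+/\eps$ searches. Since $\Lambda([0,1])\le3$, the expected number of searches is at most $5/\eps$.

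Next fix a search $(I,\tau)$. The dyadic subintervals of $I$ that bracket $\tau$ form a nested chain, with relative depths $0,\dots,d-1$ for some $d=d(I,\tau)\in\{0,1,\dots,\infty\}$. Let $f_t$ be the number of noisy steps among the first $t$. By \eqref{eq:clean}, a clean step passes only at an interval that brackets $\tau$. Induction on $t$ therefore gives $h_t\le d+f_t$.

By \eqref{eq:depth}, the length $\mathsf t\le2n$ of the search satisfies $\mathsf t\le1+3d+3f_{\mathsf t}$. Also $\E f_{\mathsf t}\le6\eta\,\E\mathsf t$, where expectations are conditional on the start of the search. Hence $\E\mathsf t\le C(1+\min\{d,n\})$. The fee of the search is at most $3\mathsf t^{1/3}+b^2\mathsf t$. By Jensen's inequality, its expectation is at most
\[
C+C\sum_{0\le h<\min\{d,n\}}\bigl((h+1)^{-2/3}+b^2\bigr).
\]
There are $B_h$ pairs $(I,\tau)$ with $d>h$. By Lemma~\ref{lem:brackets}, the expected total fee is at most
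\[
\frac C\eps+\frac C\eps\sum_{h<n}(\psi_h+b)\bigl((h+1)^{-2/3}+b^2\bigr)
\le\frac C\eps\bigl(1+bn^{1/3}+b^3n\bigr)\le\frac{CD}\eps .\qedhere
\]
\end{proof}

We take $C_1$ to be ten times the constant of Lemma~\ref{lem:fee}. By Markov's inequality, line 3 is then abandoned with probability at most $1/10$, given $\mathcal E$.

\subsection{The quality of the incumbents}

From now on, assume the hypothesis of Proposition~\ref{prop:alg}.

\begin{lemma}[A good candidate]\label{lem:success}
Given the earlier epochs, with probability at least $3/4$ some candidate has gap at most $5\eps$.
\end{lemma}

\begin{proof}
Let $p^\circ$ be a multiple of $2^{-n}\eps$ with $\gap(p^\circ)\le\eps$. Choose a dyadic $I^\circ\ni p^\circ$ of length $\eps$, and $\tau^\circ\in\eps\mathbb Z$ with $|\tau^\circ-\Lambda(p^\circ)|\le\eps$. Consider the following three conditions.
\begin{enumerate}
\item[(i)] The event $\mathcal E$ holds, the measurement in line 1 is not noisy, and the probes of the endpoints of $I^\circ$ in line 2 are clean.
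\item[(ii)] Line 3 is not abandoned.
\item[(iii)] If Search$(I^\circ,\tau^\circ)$ is run, then $f_t<t/6$ at each of its steps.
\end{enumerate}
Condition (iii) fails with probability at most $\sum_{t\ge1}2^t(6\eta)^{t/6}<1/10$. So all three hold with probability at least $1-7\eta-1/5\ge3/4$. Assume that they hold and that every candidate has gap greater than $5\eps$. We derive a contradiction.

Consider a clean probe of $x$ ending at level $\ell$. If $\ell=0$, then $x$ is a candidate, so $\gap(x)>5w_0$. If $\ell\ge1$, then $G(x)<\theta-6w_\ell\le G^\star-5w_\ell$, because (i) gives $\theta\le G^\star+\eps$. In both cases $G(p^\circ)-G(x)>4w_\ell$. By \eqref{eq:control}, $|\Lambda(x)-\Lambda(p^\circ)|>4w_\ell$. Thus $x\neq p^\circ$, and \eqref{eq:clean} gives
\[
x<p^\circ\ \Longrightarrow\ \Lambda^+(x)<\tau^\circ,
\qquad
x>p^\circ\ \Longrightarrow\ \Lambda^-(x)>\tau^\circ .
\]
It follows that Search$(I^\circ,\tau^\circ)$ is run. In this search, a clean step at an interval containing $p^\circ$ passes and moves to a child containing $p^\circ$. A clean step at any other interval fails.

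Count the intervals that miss $p^\circ$ on the path from $I^\circ$ to the current interval. This count rises only at noisy passing steps, and each clean failing step lowers it by one (we count a final failure as a move to the parent). Hence at most $f_t$ of the first $t$ steps fail. By (iii), the search makes all $t=2n$ steps, and $h_t\ge t-2f_t$.

On the other hand, a clean step passes only when $p^\circ$ is interior to the interval. This forces the relative depth to be less than $n$, so $h_t\le n+f_t$ as before. Therefore $f_{2n}\ge n/3$, contradicting (iii).
\end{proof}

\begin{lemma}[Incumbents]\label{lem:incumbent}
For $k\le\bar k+1$, we have $\E\gap(x_k)\le C2^{-k}$.
\end{lemma}

\begin{proof}
Condition on the tables and on everything before line 4. Let $\overline G(x)$ be the mean of \eqref{eq:surrogate}. Then $|\overline G-G|\le e_0$ and $\widehat\cI\le\overline G\le\widehat\cI+2b$. If $b\le\eps$, the selected price maximizes $\overline G$ on $\mathcal C$ up to $2\eps$. If $b>\eps$, no maximizer of $\overline G$ is discarded, and MOSS has expected average regret at most $49\cdot4b\cdot\eps/b=196\eps$ for $\overline G$. In both cases the conditional expectation of $\gap(x_{k+1})$ is at most
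\begin{equation}\label{eq:select}
\min_{x\in\mathcal C}\gap(x)+2e_0+196\eps .
\end{equation}
Since $x_k\in\mathcal C$, Lemmas~\ref{lem:conc} and~\ref{lem:success} give $\E\gap(x_{k+1})\le\frac14\E\gap(x_k)+203\cdot2^{-k}$. Induction yields the claim with $C=812$.
\end{proof}

\subsection{Regret of an epoch}

\begin{lemma}\label{lem:epoch}
The expected regret of epoch $k$ is at most $CD\eps^{-2}$.
\end{lemma}

\begin{proof}
Line 1 uses at most $C\eps^{-2}$ rounds. For the accounting below, regard each probe of line 2 as a search with one step. The fee limit gives the deterministic bounds
\begin{equation}\label{eq:counts}
\#\{\text{probes}\}\le\frac{CD}{b^2\eps},
\qquad
\#\{\text{searches}\}\le\sum_{\text{searches}}\mathsf t^{1/3}\le\sum_{\text{searches}}\sum_{t\le\mathsf t}t^{-2/3}\le\frac{CD}\eps .
\end{equation}
In particular, line 4 lasts at most $CD\eps^{-3}$ rounds. Its conditional expected average gap is bounded by \eqref{eq:select}. By Lemma~\ref{lem:incumbent}, its expected regret is at most $CD\eps^{-2}$.

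It remains to treat the probes. Fix a level $\ell<k$. A probe of $x$ reaches level $\ell$ only if it did not halt at level $\ell+1$. By \eqref{eq:err}, in that case
\[
\gap(x)\le\Delta_\ell+\xi,
\qquad
\Delta_\ell=(G^\star-\theta)_++7w_{\ell+1}+e_{\ell+1},
\]
where $\xi$ is its noise at level $\ell+1$. Lemmas~\ref{lem:conc} and~\ref{lem:incumbent} give $\E(G^\star-\theta)_+\le C\eps$, so $\E\Delta_\ell\le Cw_\ell$. For $\ell=k$ the same bounds hold with $\Delta_k=1=w_k$ and $\xi=0$.

\emph{Repeated prices.} By \eqref{eq:counts}, the rounds at level $\ell$ in which the probed price itself is posted have expected regret at most
\[
m_\ell\cdot\frac{CD}{b^2\eps}\cdot Cw_\ell\le\frac{C(\ell+1)D}{w_\ell\eps}.
\]

\emph{Tables.} By \eqref{eq:depth}, after its first $3j$ steps a search stays inside a single dyadic interval of depth $j$. It therefore fills at most $27j+3$ intervals of depth $j$ in table $\ell$. Let $\Sigma_\ell$ be the sum, over all searches, of the largest gap of a price that the search measures at level $\ell$ (zero if there is none).

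Suppose that measuring $x$ fills $J$, and let $J^+$ be the union of $J$ and its neighbors. Then every price in $J$ has gap at most $\gap(x)+\Lambda(J^+)$. Each interval is filled at most once, and $\sum_J\Lambda(J^+)\le9$ at each depth. Hence the regret from filling table $\ell$ during probes is at most
\[
\sum_jN_{\ell,j}\bigl[(27j+3)\Sigma_\ell+9\bigr]\le C(\ell+1)w_\ell^{-2}(\Sigma_\ell+1).
\]
Within one search of length $\mathsf t$,
\[
\max\xi\le\mathsf t^{1/3}w_\ell+\sum(\xi-t^{1/3}w_\ell)_+ ,
\]
where the sum runs over its measurements at level $\ell+1$, and $t$ is the step containing the measurement. By Lemma~\ref{lem:conc}, each summand has conditional expectation at most $t^{-2/3}w_\ell$. With \eqref{eq:counts}, this gives $\E\Sigma_\ell\le Cw_\ell D/\eps$.

Both contributions at level $\ell$ are thus at most $C(\ell+1)2^{-\ell}D\eps^{-2}$. Summing over $\ell$ concludes the proof.
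\end{proof}

\subsection{Proof of Proposition~\ref{prop:alg} and Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:epoch}, the epochs cost at most $CD4^{\bar k}$ in total. By Lemma~\ref{lem:incumbent}, the remaining rounds cost at most $C2^{-\bar k}T$. This proves the proposition.

If $\nu\in\mathcal D_L$, then $\Lambda$ is $3L$-Lipschitz, and so is $G$. The hypothesis of the proposition therefore holds with $n=\lceil\log_2(3L)\rceil$ and any $\bar k$. If $D\le T$, take $\bar k=\lfloor\frac13\log_2(T/D)\rfloor$ to get regret at most $CD^{1/3}T^{2/3}$. If $D>T$, this bound is trivial. Finally, $D^{1/3}\le C(1+b(\log L)^{1/3})$. \qed

\section{Plateau lower bound}\label{app:lower}

\subsection{The plateau construction}

Let $W=[\frac12,\frac58]$.

\begin{lemma}[Plateau]\label{lem:plateau}
Let $B$ be uniform on $[0,1]$. There is a seller density with values in $[1/8,\,C/b]$ such that $G=G^\star$ on $W$ and $F_S\in[\frac1{16},\frac12]$ on $W$.
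\end{lemma}

\begin{proof}
We start from uniform sellers and add seller mass on $W$ until the reward is flat. Write $q=1-p$. Uniform sellers give the reward $G_0(p)=\int_0^p\int_0^qM$. By homogeneity and symmetry,
\[
G_0'(p)=\int_0^1\bigl[M(pq,tq^2)-M(pq,tp^2)\bigr]\dd t .
\]
So $G_0$ increases up to $1/2$, decreases afterwards, and satisfies $G_0'\ge-1$. Comparison with the geometric and arithmetic means gives $v^\star:=G_0(1/2)\in[\frac1{18},\frac1{16}]$. For $p\in[\frac12,\frac34]$ we have $\vartheta\ge1/2$ at $(p,q)$, and \eqref{eq:euler} gives
\begin{align*}
G_0''(p)&=\int_0^qM_x(p,y)\dd y+\int_0^pM_y(x,q)\dd x-2M(p,q)\\
&\le M(p,q)\Bigl(\frac q{2p}+\frac p{2q}-2\Bigr)\le0 .
\end{align*}

A unit of seller mass at $s\in W$ adds $Q(p,s)=\int_0^qg(p-s,y)\dd y$ to the reward. Note that $Q(s,s)=b(1-s)^2/2\ge b/32$. For $x=p-s>0$,
\begin{align*}
\partial_pQ&=\int_0^qM_x(x,y)\dd y-M(x,q),\\
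\partial_p^2Q&=\int_0^qM_{xx}(x,y)\dd y-2M_x(x,q)+M_y(x,q).
\end{align*}
Thus $\partial_pQ\ge-1$. If $p\le3/4$, then $x\le q$ and $M_y(x,q)\le M_x(x,q)$, so $Q(\cdot,s)$ is concave on $[s,\frac34]$. If $p\ge3/4$, then $x\ge q/2$ and $qM_x(x,q)\le M(x,q)$ by \eqref{eq:euler}. So $Q(\cdot,s)$ is nonincreasing on $[\frac34,1]$.

We first flatten the reward on a grid. Let $h=1/(8n)$, with $n$ so large that $Q(s+h,s)\le2Q(s,s)$ on $W$. Put $s_i=\frac12+ih$ and
\[
v_i=G_0(s_i)+\sum_{j=1}^na_jQ(s_i,s_j),\qquad0\le i\le2n .
\]
The equations $v_1=\dots=v_n=v^\star$ form a triangular system that determines $a_1,\dots,a_n$. We have $v_0=v^\star$ and $a_1\ge0$. Set $a_j=0$ for $j>n$. If $1\le i<2n$ and $a_1,\dots,a_i\ge0$, then
\[
v_{i+1}-2v_i+v_{i-1}\le a_{i+1}Q(s_{i+1},s_{i+1}).
\]
Indeed, $G_0$ and the terms $j<i$ have nonpositive second differences by concavity, and so does the term $j=i$ by the choice of $h$. For $i<n$ the left side is zero, so all $a_j$ are nonnegative by induction. For $i\ge n$ the right side is zero, so $v_i\le v^\star$ for $n\le i\le2n$.

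For $s\in W$ we have $Q(\frac34,s)\ge\int_0^{1/4}\min\{\frac18,y\}\dd y=\frac3{128}$. Hence $v_{2n}\le\frac1{16}$ implies $\sum_ja_j\le3$. The equation $v_{i+1}=v_i$ and the lower bounds on the slopes then give $a_{i+1}b/32\le4h$.

Let $n\to\infty$. Along a subsequence, $\sum_ja_j\delta_{s_j}$ converges weakly to a measure $\sigma$ on $W$, of mass at most $3$ and density at most $128/b$. The function $Q$ is bounded and continuous off the diagonal, and $\sigma$ has no atoms. So $v_i$ converges to $v(p)=G_0(p)+\int Q(p,s)\,\sigma(\mathrm ds)$ whenever $s_i\to p$. Thus $v=v^\star$ on $W$ and $v\le v^\star$ on $[\frac58,\frac34]$. Also $v=G_0$ on $[0,\frac12]$, and $v$ is nonincreasing on $[\frac34,1]$. Hence $v\le v^\star$ everywhere.

Let the seller law be $(\mathrm{Lebesgue}+\sigma)/8$, with the missing mass spread uniformly on $[\frac{199}{200},1]$. Then $G=v/8$ to the left of this interval. On it, $G(p)\le\Prob(B\ge p)\le1/200<v^\star/8$. The bounds on the density and on $F_S$ follow from the construction.
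\end{proof}

\subsection{Needles and decoys}

Start from the instance of Lemma~\ref{lem:plateau}. Let $K\ge1/\rho_\lambda$ and $N\ge2^{10}$ be integers, and put
\[
u=\frac1{8K},\qquad m=\frac u8,\qquad\zeta=2^{-17}b .
\]
Since $u^\lambda/\lambda\le2^{-18}$, we have $\omega(u)-b\le b(e^{u^\lambda/\lambda}-1)\le\zeta$.

Split $W$ into $K$ half-open \emph{cells} of length $u$. Split the central part of each cell, of length $\zeta u$, into $N$ equal half-open \emph{slots}. Let $\alpha_i$ and $\beta_i$ be the values of $A^S_1$ and $A^B_1$ at the center of cell $i$. Both lie in $[\frac1{64},1]$.

For $\mathbf j=(j_1,\dots,j_K)\in\{1,\dots,N\}^K$, define $\nu_{\mathbf j}$ as follows. From each cell $i$, remove seller mass $m\alpha_i$ and buyer mass $m\beta_i$ uniformly, which is possible because $m/u=1/8$. Spread both masses uniformly on slot $j_i$ of that cell.

Define $\nu_{\mathbf j,i}$ in the same way, except in cell $i$. There, the seller mass goes uniformly to the left half of the slot and the buyer mass to the right half. We call this slot \emph{special}. All these laws belong to $\mathcal D_{C_3N/b}$.

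\begin{lemma}[Reward margin]\label{lem:margin}
Under $\nu_{\mathbf j,i}$, every price outside the special slot has gap at least $2^{-19}b/K$.
\end{lemma}

\begin{proof}
Let $\delta_S,\delta_B$ be the changes in $F_S,F_B^\circ$ relative to the plateau instance. They vanish outside $W$. On a cell $i'$,
\[
\delta_S=m\alpha_{i'}(R_S-R_0),\qquad\delta_B=-m\beta_{i'}(R_B-R_0).
\]
Here $R_0$ is the uniform distribution function of the cell, and $R_S,R_B$ are the normalized distribution functions of the moved masses. Both changes are bounded by $m$. Their integrals over a cell are at most $m\zeta u$ in absolute value, because the barycenter of the moved mass shifts by at most $\zeta u$. A window meets at most two cells partially. So $A^S_r$ and $A^B_r$ change by at most $m(\zeta+2\min\{1,u/r\})$.

In \eqref{eq:G}, first change $F_S,F_B^\circ$ and then change the averages. The first change is $b(\delta_BA^S_1+\delta_SA^B_1)$. On cell $i'$, it is within $2bmu$ of $bm\alpha_{i'}\beta_{i'}(R_S-R_B)$. By \eqref{eq:marg}, the second change is at most $2m\zeta+4m(\omega(u)-b)$ in absolute value. Since $bu\le\omega(u)-b\le\zeta$, these two errors add up to at most $8m\zeta$.

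The difference $R_S-R_B$ vanishes outside the special slot and equals $1$ at its midpoint. The reward at that midpoint therefore exceeds the reward at any price outside the slot by at least $2^{-12}bm-16m\zeta=2^{-13}bm=2^{-19}b/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

By \eqref{eq:BCC}, it suffices to bound the minimax regret below by a constant times the second term. If $L<(2^{10}C_3/b)^2$, then $b(\log L)^{1/3}\le C$, and \eqref{eq:BCC} already does so. Otherwise, set
\[
N=\lfloor bL/C_3\rfloor\ge\max\{2^{10},\sqrt L\},
\qquad
K=\bigl\lceil\max\{1/\rho_\lambda,\,(T/\log N)^{1/3}\}\bigr\rceil .
\]
Draw $(i,\mathbf j)$ uniformly. We bound the average regret under $\nu_{\mathbf j,i}$, so we may assume that the strategy is deterministic. Let $q=\min\{K^2,\lceil T/2\rceil\}$. Let $\mathcal A$ be the event that at least $q$ of the $T$ prices fall in slot $j_i$ of cell $i$.

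At a price in $W$, the two feedback bits are independent with means in $[\frac1{16},\frac12]$. Between any two of our instances, these means differ by at most $m$. The divergence between Bernoulli laws of means $x,y$ is at most $(x-y)^2/(y(1-y))$. So one round contributes divergence at most $2\cdot\frac{256}{15}m^2\le1/(100K^2)$.

\emph{The slot is hard to locate.} Let $\Prob_0$ be the joint law of $(i,\mathbf j)$ and of the history generated under $\nu_{\mathbf j}$. Under $\Prob_0$, the index $i$ is independent of everything else. Let $\widetilde\Prob$ be obtained from $\Prob_0$ by redrawing $j_i$ uniformly after the run.

The divergence $\KL(\Prob_0\|\widetilde\Prob)$ is the mutual information between $j_i$ and the history, given $i$ and the other coordinates of $\mathbf j$. It is at most the average divergence between the laws of the history under $\nu_{\mathbf j}$ and under the instance with $j_i$ replaced by $1$. These instances give the same feedback law outside cell $i$. Under $\Prob_0$, that cell receives at most $T/K$ prices on average. The chain rule gives
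\[
\KL(\Prob_0\|\widetilde\Prob)\le\frac{T}{100K^3}\le\frac{\log N}{100}.
\]
Under $\widetilde\Prob$, the pair $(i,j_i)$ is uniform and independent of the history. At most $T/q$ slots receive $q$ prices, so
\[
\widetilde\Prob(\mathcal A)\le\frac T{qKN}\le\frac{\max\{2,\log N\}}N\le N^{-1/2}.
\]
By data processing, $\KL(\Prob_0\|\widetilde\Prob)\ge\Prob_0(\mathcal A)\log(1/\widetilde\Prob(\mathcal A))-\log2$. Hence $\Prob_0(\mathcal A)\le\frac1{50}+\frac{2\log2}{\log N}\le\frac14$.

\emph{The needle is hard to tell from a decoy.} The instances $\nu_{\mathbf j}$ and $\nu_{\mathbf j,i}$ give the same feedback law outside the special slot. Stop the run at the $q$-th visit to that slot, or at round $T$. The stopped history determines $\mathcal A$, and its two laws have divergence at most $q/(100K^2)\le1/100$. By Pinsker's inequality, the average probability of $\mathcal A$ under $\nu_{\mathbf j,i}$ is at most $\frac14+\sqrt{1/200}\le\frac12$.

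On $\mathcal A^c$, at least $T/2$ prices fall outside the special slot. By Lemma~\ref{lem:margin}, the average regret is at least
\[
\frac T4\cdot\frac{2^{-19}b}K\ge c\,b\min\bigl\{\rho_\lambda T,\ T^{2/3}(\log L)^{1/3}\bigr\}.
\]
This proves the theorem. \qed

\section{Proofs for Section~\ref{sec:general}}\label{app:general}

\subsection{A harmonic price perturbation}

Recall that $\omega$ vanishes on $(-\infty,0)$ and that $\omega(0)=b$.

\begin{lemma}\label{lem:U}
There is a symmetric random variable $U$ with a density such that
\begin{enumerate}
\item[(a)] $\E\,\omega(x+U)=\omega(x)$ for all $x\ge0$;
\item[(b)] $\Prob(|U|>t)\le16b^2/\omega(t)^2$ for all $t>0$;
\item[(c)] $\Prob(U\in J)\le2|J|^\lambda/b$ for every interval $J$ of length at most $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{complete Bernstein function} has the form $z\mapsto a_0+a_1z+\int_0^\infty(1-e^{-zx})f(x)\dd x$, with $a_0,a_1\ge0$ and $f$ completely monotone. Its derivative is the Laplace transform of a nonnegative measure. We use two facts from \cite[Theorems~6.2 and~7.3]{SSV}.
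\begin{itemize}
\item A nonnegative continuous function on $[0,\infty)$ is complete Bernstein if it extends analytically to $\mathbb C\setminus(-\infty,0]$ with nonnegative imaginary part on the upper half-plane.
\item Let $a>0$, and let $\mu$ be a nonnegative measure on $[0,\infty)$ with $\int\mu(\mathrm dt)/(1+t)<\infty$. Then the reciprocal of $z\mapsto a+\int\mu(\mathrm dt)/(z+t)$ is complete Bernstein.
\end{itemize}

If $\arg z\in(0,\pi)$, then $\arg(1+z^\lambda)\in(0,\lambda\pi)$. By the first fact, $\omega(z)=b(1+z^\lambda)^{1/\lambda}$ is complete Bernstein. So $\omega'(x)=\int e^{-xt}\mu(\mathrm dt)$ for some $\mu\ge0$, and
\[
\mathcal L(z):=b+\int_0^\infty e^{-zx}\omega'(x)\dd x=b+\int\frac{\mu(\mathrm dt)}{z+t}.
\]
By the second fact, $b/\mathcal L$ is complete Bernstein. It tends to $0$ at $0$ and to $1$ at infinity. Hence $b/\mathcal L(z)=1-\E e^{-zX}$ for a random variable $X>0$ with a nonincreasing density $f$. The Laplace transform of $\omega$ is $\mathcal L(z)/z$, so uniqueness of Laplace transforms and continuity give the renewal equation
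\begin{equation}\label{eq:renewal}
\omega(x)-\E\,\omega(x-X)=b\qquad(x\ge0).
\end{equation}
Integrating it over $[0,2t]$ yields
\begin{equation}\label{eq:trunc}
2bt=\E\int_{2t-X}^{2t}\omega\ \ge\ \omega(t)\,\E\min\{X,t\}.
\end{equation}
In particular $\E X\le2$, because $\omega(t)\ge bt$.

Let $X'$ be an independent copy of $X$, and give $U$ the density
\[
u\longmapsto f(|u|)-\E f(|u|+X').
\]
This is nonnegative because $f$ is nonincreasing. It equals the density of $X$, plus that of $-X$, minus that of $X'-X$. So it integrates to one. For $x\ge0$, applying \eqref{eq:renewal} at $x+X'$ and at $x$ gives
\[
\E\,\omega(x+U)=\E\bigl[\omega(x+X')-\omega(x+X'-X)\bigr]+\E\,\omega(x-X)=b+\omega(x)-b .
\]
This proves (a).

For (b), put $a=\E\min\{X,t\}/t$. Then $\Prob(X>t)\le a$, and $f(t)\le2a/t$ by monotonicity. Therefore
\[
\Prob(U>t)=\Prob(t<X\le t+X')\le\E\min\{a,\,2aX'/t\}\le2a^2 .
\]
By \eqref{eq:trunc}, $a\le2b/\omega(t)$, which gives (b).

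For (c), the density of $U$ is at most $f(|u|)$, so $\Prob(U\in J)\le2\Prob(X\le|J|)$. By \eqref{eq:renewal} and \eqref{eq:marg}, $b\,\Prob(X\le t)\le\omega(t)-b\le t^\lambda$ for $t\le1$.
\end{proof}

\begin{lemma}[Cost of the perturbation]\label{lem:smooth}
For all $x,y\le1$, we have $\E\,g(x+U,y-U)\ge g(x,y)-Cb^2$.
\end{lemma}

\begin{proof}
The claim is trivial if $g(x,y)=0$. By symmetry, we may assume that $0\le x\le y$ and $y>0$.

We first move one argument at a time. For $v\in[0,1]$, put $a=(1-v^\lambda)/2\ge0$ and $\varphi(z)=(z^\lambda-a)_+^{1/\lambda}$. Then $g(\cdot,v)=\varphi\circ\omega$ on all of $\mathbb R$. The function $\varphi$ is convex on $[0,\infty)$, since it vanishes up to $a^{1/\lambda}$ and has the nondecreasing derivative $(1-az^{-\lambda})^{1/\lambda-1}$ afterwards. By Jensen's inequality, Lemma~\ref{lem:U}(a) and the symmetry of $U$,
\[
\E\,g(x+U,y)\ge g(x,y),\qquad\E\,g(x,y-U)\ge g(x,y).
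\]
It therefore suffices to show that $\E\,\Delta(U)\le Cb^2$, where
\[
\Delta(u)=g(x+u,y)+g(x,y-u)-g(x,y)-g(x+u,y-u).
\]

Put $t=|u|$ and $\chi(t)=\min\{1,t/y\}M(t,y)$. We claim that $\Delta(u)\le6\chi(t)$. If $t>y/2$, then
\[
\Delta(u)\le M(y+t,y)\le3M(t,y)\le6\chi(t),
\]
because one of the two positive terms in $\Delta(u)$ is at most $g(x,y)$.

If $t\le y/2$, then $\Delta(u)$ is the mixed increment of $g$ over a square $[x',x'+t]\times[y',y'+t]$ with $y'\ge y/2$. For $v>0$, the function $z\mapsto\partial_vg(z,v)$ is zero on $(-\infty,0)$. On $[0,\infty)$ it equals $\frac12\omega(z/v)^{1-\lambda}$, which is concave and nondecreasing. Its increment over any interval of length $t$ is thus at most $M_y(t,v)$. For $v\ge y/2$, we have $M_y(t,v)\le M(t,v)/v\le2M(t,y)/y$. Integrating over $v\in[y',y'+t]$ gives $\Delta(u)\le2\chi(t)$, which proves the claim.

The function $\chi$ is nondecreasing and $\chi(2t)\le4\chi(t)$. By Lemma~\ref{lem:U}(b),
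\[
\E\,\chi(|U|)\le\sum_t\chi(2t)\,\Prob(|U|>t)\le64b^2\sum_t\frac{\chi(t)}{\omega(t)^2},
\]
where $t$ runs over the numbers $2^jy$, $j\in\mathbb Z$. We bound the terms of the last sum using $\omega(t)\ge\max\{\sqrt t,b\}$.
\begin{itemize}
\item Let $t\le y$. By \eqref{eq:euler}, $M(t,v)/\sqrt v$ is nondecreasing in $v\ge t$, so $M(t,y)\le\sqrt y\,\omega(t)$. The term is at most $\sqrt{t/y}$.
\item Let $y<t<1$. By \eqref{eq:tail}, $M(t,y)=t\,\omega(2^{-j})\le tb+t(3/4)^{\sqrt j}$. Since $\omega(t)^2\ge\max\{b\sqrt t,\,t\}$, the term is at most $\sqrt t+(3/4)^{\sqrt j}$.
\item Let $t\ge1$. Then $M(t,y)\le\omega(t)$, and the term is at most $t^{-1/2}$.
\end{itemize}
Each of the three sums is bounded by a universal constant.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:grid}}

Let $n=\lceil3/\lambda^2\rceil$, and let $G_n^\star$ be the maximum of $G$ over the multiples of $2^{-n}$ in $[0,1]$. Fix $p\in[0,1]$. By Lemma~\ref{lem:U}(c), each dyadic interval $J$ of depth $n$ satisfies $\Prob(p+U\in J)\le2\cdot2^{-3/\lambda}/b=2b^2$. By \eqref{eq:control}, $G\le G_n^\star+\Lambda(J)$ on $J$. Also $G$ vanishes outside $[0,1]$. Applying Lemma~\ref{lem:smooth} with $x=p-S$ and $y=B-p$, we obtain
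\[
G(p)-Cb^2\le\E\,G(p+U)\le G_n^\star+2b^2\sum_J\Lambda(J)\le G_n^\star+6b^2 .
\]
Taking the supremum over $p$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:needle}}

The function $\Gamma$ is even and vanishes for $u>1$. In both constructions below $\Gamma(0)\ge1/4$, so it suffices to consider $0<u\le1$.

If $\lambda>2/3$, take $X_1,X_2$ uniform on $\{0,1\}$. Then $4\Gamma(0)=1+2b\ge1+2^{-1/2}$, whereas $4\Gamma(u)=M(1+u,1-u)+M(u,1-u)\le3/2$. So $\Gamma(0)-\Gamma(u)\ge1/20$.

Let $\lambda\le2/3$. For the distribution function $F$ of a law on $[0,1]$, put $\phi_F(x)=\int g(x,y)\dd F(y)$. Map $F$ to the distribution function that equals $\phi_F/30$ on $[0,1)$ and $1$ at $1$. For $x\in[0,1]$, the function $M(x,\cdot)$ is monotone from $[0,1]$ to $[0,1]$. Integration by parts thus gives $|\phi_F(x)-\phi_{F'}(x)|\le\|F-F'\|_\infty$. The map is therefore a contraction for the supremum norm, and it has a fixed point $F$.

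Let $X_1,X_2$ have distribution function $F$, and write $\phi=\phi_F$. On $[0,\infty)$, the function $\phi$ is continuous, concave and increasing. Let $\mu$ be the measure on $[0,1]$ with distribution function $\bar\phi=\min\{\phi,\phi(1)\}$. The law of $X_1$ is $\mu/30+a\delta_1$, with $a\ge29/30$. The only atom of $\mu$ is at $0$, and it has mass $\phi(0)=b\,\E X_2\ge ab$.

For $x,y\ge0$, monotonicity and $M_{xy}\ge0$ give
\[
g(x+u,y-u)\le g(x+u,y)+g(x,y-u)-g(x,y).
\]
Taking expectations,
\begin{equation}\label{eq:second}
\Gamma(u)-\Gamma(0)\le\E\bigl[\phi(X_1+u)+\phi(X_1-u)-2\phi(X_1)\bigr].
\end{equation}

\emph{The contribution of $\mu$.} For $v\ge0$, exchanging the two coordinates in the second term below gives
\begin{align*}
\int\bigl[\bar\phi(x+v)+\bar\phi(x-v)\bigr]\mu(\mathrm dx)
&=\mu^{\otimes2}\{x'\le x+v\}+\mu^{\otimes2}\{x'\le x-v\}\\
&=\phi(1)^2+\mu^{\otimes2}\{x'=x+v\}.
\end{align*}
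The last term is $\phi(0)^2$ for $v=0$ and zero for $v>0$. Replacing $\bar\phi$ by $\phi$ affects only the term $\phi(x+u)$ with $x>1-u$. It adds at most
\[
\bigl(\phi(1+u)-\phi(1)\bigr)\bigl(\phi(1)-\phi(1-u)\bigr)\le u^2,
\]
by concavity and $0\le\phi(0)\le\phi(1)\le1$. Hence $\mu/30$ contributes at most $(u^2-\phi(0)^2)/30$ to the right side of \eqref{eq:second}.

\emph{The contribution of the atom at $1$.} Each $M(\cdot,y)$ is concave. Keeping only the mass at $y=1$ in the definition of $\phi$, the atom contributes at most $a^2[\omega(1+u)+\omega(1-u)-2]$. Now $\omega\le\tilde\omega:=M_{2/3}(\cdot,1)$. This concave function satisfies $\tilde\omega(1)=1$ and
\[
\tilde\omega''(x)=-\tfrac1{12}\,\tilde\omega(x)^{-1/3}x^{-4/3}\le-\tfrac1{12}\qquad(0<x\le1).
\]
So the atom contributes at most $-a^2u^2/24$.

Since $a^2/24\ge1/30$, we conclude that $\Gamma(u)-\Gamma(0)\le-\phi(0)^2/30\le-b^2/40$. \qed

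\subsection{Proof of Theorem~\ref{thm:general}}

For the upper bound, we may assume that $C_2b^2\le1$, since the regret is at most $T$. Take $n=\lceil3/\lambda^2\rceil$, so that $b^3n\le C$. Let $\bar k$ be the largest integer with $2^{-\bar k}\ge\max\{T^{-1/3},C_2b^2\}$. By Lemma~\ref{lem:grid}, Proposition~\ref{prop:alg} applies and gives regret at most $C(T^{2/3}+b^2T)$.

For the lower bound, we hide the needle of Lemma~\ref{lem:needle} as in \cite{MOR,BCC}. Draw $z$ uniformly from $[\frac14,\frac34]$, and use the product law of $S=z-X_1/4$ and $B=z+X_2/4$. Then $G(p)=\Gamma(4(p-z))/4$, so every $p\ne z$ has gap at least $b^2/160$.

Once its random seed is fixed, a strategy can post only finitely many prices in $T$ rounds, because there are finitely many feedback sequences. Almost surely, none of them equals $z$. The average regret is therefore at least $b^2T/160$. Together with \eqref{eq:BCC}, this proves the theorem. \qed

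\end{document}
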